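# A Curse of Dimensionality for Coherent Risk Aversion in Kernelized Bandits with Squared Exponential Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Probability Kernel Embedding (PKE) model of Takemori (2022) describes the output distributions of a bandit by a bounded operator between two reproducing kernel Hilbert spaces. For squared exponential (SE) and rational quadratic (RQ) kernels, its known regret bound for Conditional Value-at-Risk (CVaR) is $\widetilde O(\sqrt T)$ on a fixed finite output set. We determine how far this guarantee extends. We take arms in a cube of dimension $d\ge2$, outputs in $[-1,1]$, both kernels SE or both RQ, a constant added to the input kernel, and an operator norm bound of at least 2. Then every law-invariant coherent risk measure other than the mean has minimax regret $\Omega(T^{1-1/d})$, whereas the mean and Mean-Variance admit $\widetilde O(\sqrt T)$. For each such measure we find the minimax regret up to logarithmic factors. For CVaR at level $\alpha\in[1/T,1/2]$ and the worst output set of size $S$, with $S$ above a constant, it is $\min\{\sqrt{S^{d-2}T/\alpha},\ \alpha^{-1/d}T^{1-1/d}\}$.

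## 1. Introduction

In the conventional kernelized bandit problem, SE and RQ kernels give regret $\widetilde O(\sqrt T)$, and the dimension affects only constants and logarithmic factors. Takemori (2022) carried this guarantee over to CVaR, a metric favored there for properties such as coherence. The PKE model of that paper has an input kernel $k$ and an output kernel $l$. Its algorithm CVPKE-UCB has regret $\widetilde O(U\alpha^{-1}\sqrt T)$ when $k$ is SE or RQ, and was conjectured to be nearly optimal for these kernels (Remark 6.2 there).

This bound requires a finite output set $\mathcal Y$. The constant $U$ is the largest RKHS norm of a hinge function on $\mathcal Y$, and it can grow quickly when a discretization is refined. It is therefore unclear whether the rate $\sqrt T$ survives for general bounded outputs, with a better algorithm or a better coherent risk measure. We show that it does not when $d\ge3$ and both kernels are SE or both are RQ.

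### Contributions

All results are under Assumption 3.1, which lists the conditions given in the abstract.

(i) We prove an algorithm-independent lower bound for every law-invariant coherent risk measure except the mean. For $\mathcal Y=[-1,1]$ it is at least of order $T^{1-1/d}$, although the information gain is polylogarithmic (§4).

(ii) We give a phased algorithm that matches this bound up to logarithmic factors. This determines the dependence on the risk measure and on the size of the worst output set, once that size exceeds a constant (§5).

(iii) We show that CVPKE-UCB, with its prescribed confidence width, is not nearly optimal uniformly over output sets. On a set of $O(\log T)$ outputs it can have regret $\widetilde\Omega(T)$, while $\widetilde O(\sqrt T)$ is attainable (§6).

The remaining proofs are in the appendix.

## 2. Related Work

We begin with the conventional problem. Scarlett et al. (2017) proved lower bounds for SE and Matérn kernels by hiding a bump, and we use their change-of-measure scheme. Iwazaki (2026) sharpened the SE bound on spheres. Ma & Scarlett (2026) proved an $\Omega(\sqrt{T\gamma_T/\log T})$ bound for non-constant continuous kernels, where $\gamma_T$ is the maximum information gain. For SE and RQ kernels, all these bounds are $\sqrt T$ up to logarithms.

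We turn to risk aversion. Wang et al. (2023) obtained the nearly minimax rate $\sqrt{KT/\alpha}$ for CVaR with $K$ unstructured arms. The lower bounds of Takemori (2022) concern Matérn input kernels and use Bernoulli outputs, so they recover the conventional exponent. Dey et al. (2026) obtained $\widetilde O(\sqrt{T\gamma_T})$ regret for distorted expectations when the noise law of each arm is known. We know of no earlier lower bound in the PKE model that exceeds the conventional one by a power of $T$.

Our tools have several sources. Moment matching and its duality with polynomial approximation are standard in functional estimation (Lepski et al., 1999; Cai & Low, 2011). Kong & Valiant (2017) showed that $m$ moments determine a distribution only to Wasserstein distance of order $1/m$. Our Lemma 4.1 is a one-sided weighted refinement that handles all coherent measures at once. Estimating conditional expectations scale by scale appears in Tang & Yang (2025). Our ordered design uses the potential argument of online row sampling (Cohen et al., 2016), and our elimination scheme follows Valko et al. (2014) and Takemori (2022).

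## 3. Problem Formulation

### Formulation of the Environment Model

SE kernels are $\exp(-\|x-x'\|^2/a^2)$ and RQ kernels are $(1+\|x-x'\|^2/(2\nu a^2))^{-\nu}$, with $a,\nu>0$. We write $\mathcal H_k,\mathcal H_l$ for the RKHSs, $\phi_k,\phi_l$ for the feature maps, and $\mu_l(P)=\int\phi_l\,dP$ for the kernel mean embedding.

An *environment* is a probability kernel $\rho$ from $\mathcal X$ to $\mathcal Y$ for which some linear operator $\Theta:\mathcal H_k\to\mathcal H_l$ satisfies
$$\mu_l\circ\rho=\Theta\circ\phi_k,\qquad\|\Theta\|_{\rm op}\le B.\tag{1}$$
Thus $\mathbf E_{\rho(x)}[g]=(\Theta^*g)(x)$ for $g\in\mathcal H_l$. In round $t$ the learner chooses $x_t$ and observes $y_t\sim\rho(x_t)$. The learner knows $k,l,B,\mathcal Y$ and the horizon $T\ge3$.

**Assumption 3.1.** We have $\mathcal X=[-1,1]^d$ with $d\ge2$, $\mathcal Y\subseteq[-1,1]$, and $B\ge2$. The kernels $k_0$ on $\mathcal X$ and $l$ on $[-1,1]$ are both SE or both RQ, with arbitrary parameters, and $k=(1+k_0)/2$.

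*Remark 3.2.* The constant in $k$ is needed. If $\mathcal Y$ is finite, some $g\in\mathcal H_l$ equals 1 on $\mathcal Y$, so (1) forces $1\in\mathcal H_k$. Elements of $\mathcal H_{k_0}$ extend to real-analytic functions on $\mathbb R^d$ that vanish at infinity, so $1\notin\mathcal H_{k_0}$ (see Minh, 2010, for SE). With $k=k_0$ there would be no environment on the cube with finitely many outputs.

### Risk Measures and Cumulative Regret

Let $\psi_v(y)=\max(v-y,0)$ and $\mathrm{CVaR}_\alpha(P)=\sup_v\{v-\alpha^{-1}\mathbf E_P[\psi_v]\}$. We use the sign convention that larger values are better. By Kusuoka's theorem (Kusuoka, 2001; Jouini et al., 2006), the law-invariant coherent risk measures of bounded variables on an atomless standard probability space are the functionals
$$\mathcal V(P)=\inf_{\pi\in\Pi}\int_{(0,1]}\mathrm{CVaR}_\alpha(P)\,\pi(d\alpha),\tag{2}$$
where $\Pi$ is a nonempty set of probability measures. We may take (2) as the definition. Put
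$$g_\pi(t)=\int\min(1,t/\alpha)\,\pi(d\alpha),\qquad\varphi(t)=\sup_{\pi\in\Pi}g_\pi(t).$$
Then $-\varphi(t)$ is the value of losing one unit with probability $t$. The function $\varphi$ is nondecreasing, and
$$t\le\varphi(t)\le1,\qquad\varphi(t)/t\text{ is nonincreasing},\qquad\pi((0,t])\le\varphi(t)\quad(\pi\in\Pi).\tag{3}$$
Let $\kappa=1-1/(2\varphi(1/2))\in[0,1/2]$. Since each $g_\pi$ is concave, $\kappa=0$ exactly when $\mathcal V$ is the mean.

The cumulative regret is
$$R(T)=\sum_{t=1}^T\Big(\sup_x\mathcal V(\rho(x))-\mathcal V(\rho(x_t))\Big).$$
For an integer $S\ge2$, let $R_S^*(T)$ be the supremum, over output sets with $|\mathcal Y|\le S$, of $\inf_{\rm algorithm}\sup_\rho\mathbf E[R(T)]$. The case $S=\infty$ means $\mathcal Y=[-1,1]$.

### Notation

For $u\ge1$, define
$$n_S(u)=\min(S,u^{1/d}),\qquad\omega_S(u)=\frac{n_S(u)^{d/2-1}}{\sqrt u},\qquad r_S(T)=\max_{1/T\le\alpha\le1}\varphi(\alpha)\,\omega_S(\alpha T).$$
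We will use the facts that
$$u^{-1/2}\le\omega_S(u)\le1/n_S(u),\qquad u^{1/d}\omega_S(u)\text{ is nonincreasing}.\tag{4}$$
We write $L=\log T$. Positive constants $c,C,c_i,C_i$ depend only on $d,k,l,B$, and $c_\kappa$ may also depend on $\kappa$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $L$. Degree means total degree, and $\|\cdot\|_\infty$ is taken over the relevant cube or over $[-1,1]$.

## 4. Lower Bounds of Cumulative Regret

The hard environments come from two measures with many equal moments. One is almost a point mass, and the other is almost a symmetric pair of atoms.

**Lemma 4.1.** *For every $\eta\in(0,1)$ there is $M=M(d,\eta)\ge1$ with the following property. Let $m\ge1$ be an integer, $h=1/(Mm)$, and*
$$W(y)=\begin{cases}1+y/h,&y\ge0,\\(1+|y|/h)^{2d},&y<0.\end{cases}$$
*Then there is a signed measure $\xi=\xi^+-\xi^-$, supported on at most $m+2$ points of $[-1,1]$, such that $\int W\,d|\xi|\le\eta$ and the measures*
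$$P=\tfrac12(\delta_{-h}+\delta_h)+\xi^-,\qquad Q=\delta_0+\xi^+$$
*have equal moments of orders $0,\dots,m$.*

The asymmetry of $W$ matters. The correction $\xi$ must supply as much variance as the pair of atoms, so it cannot have light tails on both sides. The lemma puts the heavy tail on the right, where a coherent measure responds only to its first moment.

**Theorem 4.2.** *Under Assumption 3.1 there is $S_0=S_0(d,k,l)$ such that the following holds. If $\mathcal V$ in (2) is not the mean, then for all $T\ge3$ and $S_0\le S\le\infty$,*
$$R_S^*(T)\ge c_\kappa\,T\,r_S(T).$$
*In particular, $R_\infty^*(T)\ge c_\kappa T^{1-1/d}$.*

*Remark 4.3.* (i) We sketch the argument for CVaR at a fixed level. Matching about $n$ moments leaves a CVaR gap of order $1/n$, but makes the embeddings exponentially close. This closeness pays for the exponentially large $\mathcal H_k$-norm of a bump of width $1/n$. The learner must then search $n^d$ locations, which takes a constant fraction of the horizon when $n\asymp T^{1/d}$.

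(ii) The hard operators have rank at most two and Hilbert–Schmidt norm at most 2. Strengthening the norm in (1) to the Hilbert–Schmidt norm therefore does not help.

## 5. Nearly Optimal Algorithm

The upper bound rests on two steps. First, we split each hinge into polynomial pieces. The piece at scale $1/n$ needs a regression in dimension $\widetilde O(n^d)$, but its noise has size only $O(1/n)$. Second, we estimate the lower tail of an arm only from arms whose certified quantiles are at least as high. This keeps the variance proportional to the tail probability.

Let $\mathcal X_0=T^{-8}\mathbb Z^d\cap\mathcal X$. Throughout this section, Assumption 3.1 holds and $|\mathcal Y|\le S$.

**Proposition 5.1.** *Let $\mathcal A\subseteq\mathcal X_0$ be nonempty and let $N\le T$ be a power of two. There is a procedure that makes at most $CNL^{d+3}$ plays, all in $\mathcal A$, and returns estimates $\widehat{\mathcal V}$ such that, with probability at least $1-T^{-3}$,*
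$$|\widehat{\mathcal V}(x)-\mathcal V(\rho(x))|\le\varepsilon_N:=C_3L^3r_S(N)\qquad\text{for all }x\in\mathcal A.$$

**Algorithm 1** (Multiscale phased elimination). Start with $\mathcal A=\mathcal X_0$. For $N=1,2,4,\dots$, until $T$ plays have been made:

1. Run the procedure of Proposition 5.1. If it made fewer than $N$ plays, make up the difference with any arm of $\mathcal A$.
2. Remove from $\mathcal A$ each $x$ with $\widehat{\mathcal V}(x)<\max_{\mathcal A}\widehat{\mathcal V}-2\varepsilon_N$.

**Theorem 5.2.** *Under Assumption 3.1, for every $\mathcal V$ in (2), $2\le S\le\infty$ and $T\ge3$, Algorithm 1 satisfies*
$$\mathbf E[R(T)]\le CL^{d+7}\,T\,r_S(T).$$

Evaluating $r_S$ in Theorems 4.2 and 5.2 gives the following.

**Corollary 5.3.** *Let Assumption 3.1 hold, let $S_0\le S\le\infty$, and suppose $\mathcal V$ is not the mean. Then $R_S^*(T)=\widetilde\Theta(Tr_S(T))$. In particular:*

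*(i) For $\mathrm{CVaR}_\alpha$, uniformly in $\alpha\in[1/T,1/2]$ and $S$,*
$$R_S^*(T)=\widetilde\Theta\Big(\min\Big\{\sqrt{S^{d-2}T/\alpha},\ \alpha^{-1/d}T^{1-1/d}\Big\}\Big),$$
*where the first term is omitted if $S=\infty$.*

*(ii) If $\varphi(t)\asymp t^\theta$ on $(0,1]$, then $R_\infty^*(T)=\widetilde\Theta(T^{1-\min(\theta,1/d)})$.*

For example, the mean-semideviation $\mathbf E y-\|(\mathbf E y-y)_+\|_{L^p}$ has $\theta=1/p$, so its regret exponent is $1-1/\max(p,d)$.

*Remark 5.4.* The mean and Mean-Variance have regret $\widetilde O(\sqrt T)$ even for $\mathcal Y=[-1,1]$. By Lemma A.2, the first two moments of $\rho(x)$ are within $T^{-3}$ of polynomials of degree $O(L)$. Lemma C.2 with $\tau=1/N$ and Hoeffding's inequality estimate them to accuracy $O(\sqrt{L/N})$ from $O(NL^{d+1})$ plays. Both metrics are Lipschitz in these moments, so the elimination argument of §C.3 applies. Hence for $d\ge3$, *the mean is the only law-invariant coherent risk measure with $R_\infty^*(T)=\widetilde O(\sqrt T)$.*

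## 6. A Lower Bound for CVPKE-UCB

Let $\mathcal Y$ be finite and $U=\max_{v\in\mathcal Y}\|\psi_v\|_{\mathcal H_l(\mathcal Y)}$. In round $t+1$, CVPKE-UCB maximizes
$$\max_{v\in\mathcal Y}\Big\{v-\frac1\alpha\sum_{s\le t}a_s(x)\psi_v(y_s)\Big\}+\frac U\alpha\,\beta_t^{\rm(CV)}\sigma_t(x).\tag{5}$$
Here the $a_s(x)$ are the kernel ridge weights with regularization $\lambda\ge1$, the multiplier satisfies $\beta_t^{\rm(CV)}\ge B\sqrt\lambda$, and
$$\sigma_t^2(x)=\sup_{0\ne f\in\mathcal H_k}\frac{f(x)^2}{\lambda\|f\|_k^2+\sum_{s\le t}f(x_s)^2}.\tag{6}$$

**Proposition 6.1.** *Let Assumption 3.1 hold, and fix $\alpha\in(0,1)$ and $\lambda\ge1$. For every sufficiently large $T$, there are an output set with $|\mathcal Y|\le C\log T$ and an environment on which CVPKE-UCB has $\mathrm{CVaR}_\alpha$ regret at least $cT/\log^{d+1}T$ almost surely.*

*Remark 6.2.* On the same output set, Algorithm 1 has regret $\widetilde O(\sqrt T)$. The proposition rules out a version of Takemori's conjecture that is uniform in $\mathcal Y$. It does not contradict the version in which $\mathcal Y$ stays fixed as $T\to\infty$.

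## 7. Conclusion

Under Assumption 3.1, we determined the minimax regret of every law-invariant coherent risk measure other than the mean, up to logarithmic factors. For $d\ge3$, the finiteness assumption on outputs cannot be dropped from the $\widetilde O(\sqrt T)$ guarantee for CVaR, whichever algorithm is used. We have not optimized the logarithmic factors or the computational cost, and we have not treated mixed SE and RQ pairs.

# Appendix

We compare the RKHSs with polynomial spaces in §A. We prove the results of §4 in §B, those of §5 in §C, and Proposition 6.1 in §D.

## A. RKHSs and Polynomials

Put $\Lambda(m)=m\log(em)$ in the SE case and $\Lambda(m)=m$ in the RQ case. In both cases, $\Lambda(m)\ge m$ and $\Lambda(Am)\ge A\Lambda(m)$ for $A,m\ge1$.

**Lemma A.1.** *Let $\mathcal H$ be $\mathcal H_k$ or $\mathcal H_l$, and let $m\ge1$ be an integer.*

*(i) Each $f\in\mathcal H$ is uniformly within $Ce^{-c\Lambda(m)}\|f\|_{\mathcal H}$ of a polynomial of degree at most $m$.*

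*(ii) There is a function $w_m$ with $1-e^{-m}\le w_m\le1$ such that $\|w_mq\|_{\mathcal H}\le e^{C\Lambda(m)}\|q\|_\infty$ for all polynomials $q$ of degree at most $m$.*

*Proof.* We have $\|f\|_k^2=2\min\{b^2+\|f_0\|_{k_0}^2:f=b+f_0\}$, so it suffices to treat a plain SE or RQ kernel in dimension at most $d$. Such a kernel equals $\int G_s\,\Gamma(ds)$, where $G_s(x,x')=e^{-s\|x-x'\|^2}$. Here $\Gamma$ is a point mass for SE and a Gamma law for RQ.

(i) Let $\varsigma$ be the spectral measure. Write $f(x)=\int e^{i\zeta\cdot x}\tilde f(\zeta)\varsigma(d\zeta)$ with $\|\tilde f\|_{L^2(\varsigma)}=\|f\|_{\mathcal H}$. By Cauchy–Schwarz, $f$ extends holomorphically, with
$$|f(x+iy)|^2\le\|f\|_{\mathcal H}^2\int e^{4s\|y\|^2}\Gamma(ds).$$
Consider the product of Bernstein ellipses with parameter $\varrho$. For RQ, fix $\varrho>1$ close to 1, so that $|f|\le C\|f\|_{\mathcal H}$ there. For SE, take $\varrho=2\sqrt m$, so that $|f|\le e^{Cm}\|f\|_{\mathcal H}$ there. The Chebyshev coefficient of multi-index $\iota$ is at most $2^d\varrho^{-|\iota|}$ times this bound. Since $\sum_{|\iota|>m}\varrho^{-|\iota|}\le C\varrho^{-m/2}$, truncating the series proves (i).

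(ii) Take $s=1/a^2$ for SE and $s=m$ for RQ. Put $J=\lceil m+2sd\rceil$ and
$$w_m(x)=e^{-s\|x\|^2}\sum_{j\le J}\frac{(s\|x\|^2)^j}{j!}.$$
Then $1-w_m$ is a Poisson tail probability, at most $e^{(e-1)sd-J}\le e^{-m}$.

The polynomial $e^{s\|x\|^2}w_mq$ has degree at most $Cm$. Its monomial coefficients have absolute sum at most $e^{Cm}\|q\|_\infty$, as one sees by expanding $q$ in Chebyshev polynomials. Expanding $e^{2s\,x\cdot x'}$ shows that $x^\iota e^{-s\|x\|^2}$ has $G_s$-norm at most $(\iota!/(2s)^{|\iota|})^{1/2}$. For $|\iota|\le Cm$, this is at most $e^{C\Lambda(m)}$. This proves (ii) for the $G_s$-norm, and hence for SE.

For RQ, comparing spectral densities gives $G_{s'}\succeq2^{-d/2}G_m$ for $s'\in[m,2m]$. Also $\Gamma([m,2m])\ge e^{-Cm}$. So the RQ kernel dominates $e^{-Cm}G_m$, and its norm is at most $e^{Cm}$ times the $G_m$-norm. ∎

**Lemma A.2.** *For every environment and every polynomial $p$ of degree at most $m$, the function $x\mapsto\mathbf E_{\rho(x)}[p]$ is uniformly within $2e^{-m}\|p\|_\infty$ of a polynomial of degree at most $Cm$.*

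*Proof.* The function is within $e^{-m}\|p\|_\infty$ of $\Theta^*(w_mp)$, whose norm is at most $Be^{C\Lambda(m)}\|p\|_\infty$. Apply Lemma A.1(i) with degree $Am$ for a large constant $A$. ∎

## B. Proofs of the Lower Bound

### B.1. Proof of Lemma 4.1

Put $p=2d$ and $D_h(q)=\frac12(q(-h)+q(h))-q(0)$. We first show that, for suitable $M$,
$$|D_h(q)|\le\eta\quad\text{whenever }\deg q\le m\text{ and }|q|\le W\text{ on }[-1,1].\tag{7}$$
We use Bernstein's growth inequality: a polynomial $u$ of degree at most $n$ satisfies
$$|u(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^n\|u\|_\infty\le e^{n|z|}\|u\|_\infty\qquad(z\in\mathbb C).$$

Let $j\in\{m,m+1\}$ be odd, and put $J(y)=\sin(j\arcsin y)/(jy)$. This is a polynomial of degree at most $m$, with $J(0)=1$ and $|J(y)|\le\min(1,1/(m|y|))$ on $[-1,1]$. Hence $|J(z)|\le e$ for $|z|\le1/m$. The Schwarz lemma, applied to $J-1$, gives $|J(z)|\ge1/2$ for $|z|\le1/(8m)$.

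Since $|q(y)|\le(1+Mm|y|)^p$, we have $\|qJ^p\|_\infty\le(2M)^p$. Applying the growth inequality to $qJ^p$ and dividing by $J^p$, we get $|q(z)|\le CM^p$ for $|z|\le1/(8m)$. Write $q(ht)=\sum_ia_it^i$. Cauchy's estimate yields $|a_i|\le CM^p(8/M)^i$.

Take $M=K^{p+2}$ with $K$ large. Then
$$\sum_{i>p}|a_i|K^i\le CK^{p+1}/M=C/K.$$
On $[0,K]$ we have $|q(ht)|\le1+K$, so $\sum_{i\le p}a_it^i$ is bounded by $CK$ there. Equivalence of norms on polynomials of degree at most $p$ gives $|a_i|K^i\le CK$ for $i\le p$. Therefore $|D_h(q)|\le\sum_{i\ge2}|a_i|\le C/K$. The constants here depend only on $d$, so (7) holds for large $K=K(d,\eta)$.

In the dual of the space of polynomials of degree at most $m$, consider the convex hull of $\{\pm\eta\,\delta_y/W(y):y\in[-1,1]\}$. It is compact, and its support function is $q\mapsto\eta\|q/W\|_\infty$. By (7) it contains $D_h$. Carathéodory's theorem represents $D_h$ by a signed measure $\xi$ with at most $m+2$ atoms and $\int W\,d|\xi|\le\eta$. Then $P-Q=D_h-\xi$ annihilates all polynomials of degree at most $m$. ∎

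### B.2. Rare Losses

Suppose $\rho(x)=P'+f(x)\upsilon$ is a probability measure for all $x$, where $P'$ is a probability measure, $\upsilon$ is a signed measure and $f\in\mathcal H_k$. The operator
$$\Theta=\langle\cdot,1\rangle_k\,\mu_l(P')+\langle\cdot,f\rangle_k\,\mu_l(\upsilon)$$
satisfies $\Theta\circ\phi_k=\mu_l\circ\rho$. Since $\|1\|_k\le\sqrt2$ and $B\ge2$,
$$\rho\text{ is an environment whenever }\ \|f\|_k\,\|\mu_l(\upsilon)\|_l\le1/2.\tag{8}$$

Let $f_\pm(x)=w_1(x)(1\pm x^{(1)})/2$, where $x^{(1)}$ is the first coordinate. These functions take values in $[0,1]$, each has minimum 0, and $f_++f_-\ge1/2$. Fix $c_0\in(0,1/2]$ with $c_0\|f_\pm\|_k\le1/4$.

**Lemma B.1.** *For $S\ge2$, we have $R_S^*(T)\ge cT\varphi(1/T)$.*

*Proof.* Let $\rho_\pm(x)$ put mass $c_0f_\pm(x)/T$ at $-1$ and the rest at $0$. Both are environments by (8), and both have optimal value 0.

Couple the two runs by using the same internal randomness and the same independent uniform variables to generate outputs. With probability at least $1/2$, all $T$ uniform variables exceed $1/(2T)$. Then all outputs are 0, and the two runs play the same arms. In each round the two regrets then sum to at least $\varphi(c_0/(4T))\ge(c_0/4)\varphi(1/T)$, by (3). ∎

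### B.3. Proof of Theorem 4.2

**Step 1: the tail level.** Let $\alpha$ attain the maximum in $r_S(T)$. We claim that
$$\varphi(\alpha t)\le t^{1/d}\varphi(\alpha)+\varphi(1/T)\qquad(0\le t\le1).\tag{9}$$
For $\alpha t\ge1/T$, this follows from the maximality of $\alpha$ and (4). For $\alpha t<1/T$, it follows from monotonicity.

**Step 2: the bumps.** Put $n_*=n_S(\alpha T)$ and $n=\max(4,\lfloor n_*/(2A)\rfloor)$, where $A$ is a large integer constant. Then $n_*/(4A)\le n\le4n_*$.

Let $\mathsf T_n$ be the Chebyshev polynomial, with zeros $t_1,\dots,t_n$. The Hermite–Fejér polynomials
$$(1-tt_j)\Big(\frac{\mathsf T_n(t)}{n(t-t_j)}\Big)^2,\qquad j=1,\dots,n,$$
are nonnegative on $[-1,1]$ and sum to 1, and the $j$th equals 1 at $t_j$ (Szegő, 1975, §14.1). Take their $d$-fold tensor products, multiply by $w_{2dn}$, and normalize each to have maximum 1. This gives $n^d$ functions $f_z$ with
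$$f_z\ge0,\qquad\max f_z=1,\qquad\sum_zf_z\le2,\qquad\|f_z\|_k\le2e^{C\Lambda(2dn)}.$$

**Step 3: the output distributions.** Apply Lemma 4.1 with $m=An$ and $\eta=(\kappa/160)^d$. The measures $P$ and $Q$ have a common mass $Z\in[1,2]$. By Lemma A.1(i),
$$\|\mu_l(P-Q)\|_l\le Ce^{-c\Lambda(m)}.\tag{10}$$
We fix $A=A(d,k,l)$ so large that $\|f_z\|_k\|\mu_l(P-Q)\|_l\le1/2$ for every $n$ and $z$. For $s\in[0,1]$, define the probability measure
$$P_s=(1-\alpha Z/2)\,\delta_0+\tfrac\alpha2\big((1-s)P+sQ\big).$$
All the $P_s$ live on one set of at most $m+5$ points. We have $m+5\le S$ when $S\ge S_0:=8A+10$.

Put $\Delta=\kappa h\varphi(\alpha)/20$. Since $h\ge c_\kappa/n_*$, (4) gives $\Delta\ge c_\kappa r_S(T)$. If $\varphi(1/T)>\Delta/2$, the theorem follows from Lemma B.1. We may therefore assume $\varphi(1/T)\le\Delta/2$.

**Step 4: the gap in value.** For a law $P'$ with distribution function $F$, (2) can be written as
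$$\mathcal V(P')=\inf_{\pi\in\Pi}\Big\{\int_0^1\big(1-g_\pi(F(y))\big)dy-\int_{-1}^0g_\pi(F(y))\,dy\Big\}.$$
Since $t\le g_\pi(t)\le1$, this gives
$$-\int_{-1}^0\varphi(F(y))\,dy\ \le\ \mathcal V(P')\ \le\ \mathbf E_{P'}[y_+]-h\,\varphi(F(-h)).\tag{11}$$

First let $s\le1/2$, and put $t=\alpha(1-s)/4\in[\alpha/8,1/4]$. Under $P_s$ we have $F(-h)\ge t$ and $\mathbf E[y_+]\le ht+\alpha h\eta/2$. By (3), $\varphi(t)-t\ge\kappa\varphi(t)\ge\kappa\varphi(\alpha)/8$. Using $\alpha\le\varphi(\alpha)$ and $\eta\le\kappa/20$, we obtain
$$\mathcal V(P_s)\le-h\varphi(\alpha)(\kappa/8-\eta/2)\le-2\Delta.\tag{12}$$

Next let $s=1-\eta$. For $y<0$,
$$F(y)\le\frac\alpha2\Big(\frac\eta2\mathbb 1\{y\ge-h\}+\frac\eta{W(y)}\Big)\le\frac{4^d\eta\,\alpha}{W(y)}.$$
Since $4^d\eta\le1$, (9) and (11) give
$$\mathcal V(P_{1-\eta})\ge-4\eta^{1/d}\varphi(\alpha)\int_0^\infty\frac{dy}{(1+y/h)^2}-\varphi(1/T)\ge-\Delta.\tag{13}$$

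**Step 5: a short interval with a proportional gap.** Put
$$\tau=\min\Big\{\frac14,\sqrt{\frac{\eta n^d}{256\,\alpha T}}\Big\},\qquad G(s)=\sup_{0\le s'\le s}\mathcal V(P_{s'}).$$
Divide $[1/2,1-\eta]$ into at most $1/\tau$ intervals of length at most $\tau$. By (12) and (13), $G$ increases by at least $\tau\Delta$ on one of them. Hence there are $1/2\le a<b\le\min(a+\tau,1-\eta)$ with $\mathcal V(P_b)\ge G(a)+\tau\Delta/2$.

Let $s_0=a-\tau$, and define
$$\rho_z(x)=P_{s_0+(b-s_0)f_z(x)}.$$
These are environments by (8). In $\rho_z$, some arm has value $\mathcal V(P_b)$. An arm with $f_z(x)\le1/2$ has parameter at most $a$, so it incurs regret at least $\tau\Delta/2$.

**Step 6: change of measure.** Data processing from the mixture label gives
$$\mathrm{KL}(P_s\|P_{s'})\le\frac{\alpha(s-s')^2}{s'(1-s')}.$$
All parameters used lie in $[1/4,1-\eta]$, so $\mathrm{KL}(P_{s_0}\|\rho_z(x))\le16\alpha\tau^2f_z(x)/\eta$.

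Fix an algorithm, and compare its run in the constant environment $P_{s_0}$ with its run in $\rho_z$. By the chain rule, the divergence between the histories, averaged over $z$, is at most $32\alpha\tau^2T/(\eta n^d)\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Each $x$ has $f_z(x)>1/2$ for fewer than four indices $z$. In the constant environment, the fraction of rounds with $f_z(x_t)>1/2$ is therefore at most $4/n^d\le1/4$ on average over $z$. Under $\rho_z$, its expectation is thus at most $1/2$ on average over $z$. So some $\rho_z$ has expected regret at least $T\tau\Delta/4$.

Finally, $n_*^d\le\alpha T$ implies $\tau\ge c_\kappa\sqrt{n_*^d/(\alpha T)}$. Hence
$$\tau\Delta\ge c_\kappa\,\varphi(\alpha)\,n_*^{d/2-1}(\alpha T)^{-1/2}=c_\kappa r_S(T).$$
The last assertion of the theorem follows from $r_\infty(T)\ge\varphi(1)\omega_\infty(T)=T^{-1/d}$. ∎

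## C. Proofs of the Upper Bound

Put $\epsilon=T^{-3}$ and $\Psi_x(v)=\mathbf E_{\rho(x)}[\psi_v]$.

### C.1. Estimating Hinge Expectations

**Lemma C.1.** *For each integer $1\le n\le T^2$ and each $v\in[-1,1]$, there is a polynomial $p_{n,v}$ of degree at most $CnL$, with $\|p_{n,v}\|_\infty\le e^{CnL}$, such that*
$$|p_{n,v}(y)-\psi_v(y)|\le n^{-1}\mathbb 1\{n<S\}\,\mathbb 1\{y<v\}+\epsilon\qquad(y\in\mathcal Y).$$

*Proof.* Let $n<S$. Jackson's theorem gives a polynomial $s_1:[-1,1]\to[0,1]$ of degree $O(n)$ that is at least $3/4$ for $y\le v-1/n$ and at most $1/4$ for $y\ge v$. We amplify it as in Diakonikolas et al. (2010): put $s_2(y)=\mathbf P(\mathrm{Bin}(j,s_1(y))>j/2)$ with $j=\lceil CL\rceil$. By Hoeffding's inequality, the polynomial $s_2$ is within $\epsilon/2$ of $\mathbb 1\{y<v\}$ outside $(v-1/n,v)$. Take $p_{n,v}(y)=\int_y^1s_2$.

Let $n\ge S$, and list $\mathcal Y$ as $t_1<\dots<t_J$. We interpolate step functions as in Wu & Yang (2020). On $\mathcal Y$,
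$$\psi_v(y)=\psi_v(t_J)+\sum_{i<J}b_i\mathbb 1\{y\le t_i\},\qquad0\le b_i\le t_{i+1}-t_i.$$
Drop the terms with $t_{i+1}-t_i<\epsilon/S$, at a total cost of at most $\epsilon$. Replace each remaining step by its interpolating polynomial on $\mathcal Y$.

A divided difference of that step on $j+1\ge2$ consecutive nodes vanishes unless the nodes straddle the gap. By induction, it is at most $(2S/\epsilon)^j$ in absolute value. Newton's formula then bounds the interpolant by $\sum_{j<S}(4S/\epsilon)^j\le e^{CnL}$. ∎

By Lemma A.2, there is $C_1$ such that, with $m_n=\lceil C_1nL\rceil$,
$$x\mapsto\mathbf E_{\rho(x)}[p_{n,v}]\text{ is uniformly within }\epsilon\text{ of a polynomial of degree at most }m_n.\tag{14}$$

**Lemma C.2** (Ordered design). *Let $\mathcal A\subseteq\mathcal X_0$, $u:\mathcal A\to\mathbb R$, $\tau\in[1/T,1]$ and $m\ge1$. One can construct $z_1,\dots,z_J\in\mathcal A$, with $J\le Cm^dL/\tau$, and weights $a_j(x)$ such that for every $x\in\mathcal A$:*

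*(i) $a_j(x)=0$ unless $u(z_j)\ge u(x)$;*

*(ii) $\sum_ja_j(x)^2\le\tau$ and $|a_j(x)|\le\tau$;*

*(iii) $|q(x)-\sum_ja_j(x)q(z_j)|\le C\epsilon\|q\|_\infty$ for all polynomials $q$ of degree at most $m$.*

*Proof.* Let $\chi(x)\in[-1,1]^D$ list the tensor Chebyshev polynomials of degree at most $m$, so that $D\le(m+1)^d$. Start with $V=\epsilon^2I$, and visit the arms in nonincreasing order of $u$. At arm $x$, while $\chi(x)^\top V^{-1}\chi(x)>\tau$, append $x$ to the list and add $\chi(x)\chi(x)^\top$ to $V$.

Let $V_x$ be the matrix when this loop ends. Set $a_j(x)=\chi(z_j)^\top V_x^{-1}\chi(x)$ for the entries appended so far, and $a_j(x)=0$ for later entries. This gives (i).

Every arm $z$ visited so far satisfies $\chi(z)^\top V_x^{-1}\chi(z)\le\tau$, so $|a_j(x)|\le\tau$ by Cauchy–Schwarz. Also $\sum_ja_j(x)^2\le\chi(x)^\top V_x^{-1}\chi(x)\le\tau$. This gives (ii).

If $q=\theta^\top\chi$, Parseval's identity gives $\|\theta\|_2\le2^{d/2}\|q\|_\infty$. The error in (iii) equals $\epsilon^2|\theta^\top V_x^{-1}\chi(x)|\le\epsilon\|\theta\|_2$.

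Each arm is appended at most $T$ times, so $J\le T^C$. Each addition multiplies $\det V$ by more than $1+\tau$. Comparing determinant and trace gives $(1+\tau)^J\le(1+J/\epsilon^2)^D$, which proves the bound on $J$. ∎

**Lemma C.3.** *Let $1\le N\le T$ and $\beta\in[1/N,1]$. Let $u:\mathcal A\to(-\infty,1]$ be given, with $\rho(x)(y<u(x))\le\beta$ on $\mathcal A$. From at most $CNL^{d+2}$ plays in $\mathcal A$, one obtains estimates such that, with probability at least $1-T^{-4}$,*
$$|\widehat\Psi_x(v)-\Psi_x(v)|\le\beta E_\beta\quad\text{for all }x\in\mathcal A,\ v\le u(x),\qquad\text{where }E_\beta=C_2L^2\omega_S(\beta N).$$

*Proof.* By (4), $\beta\omega_S(\beta N)\ge1/T$, so errors of order $1/T$ can be absorbed. Set $\widehat\Psi_x(v)=0$ for $v<-1$. Since $\Psi_x$ is 1-Lipschitz, we may round the other $v$ down to the grid $\epsilon\mathbb Z\cap[-1,1]$.

Let $n_*=n_S(\beta N)$, and let $\bar n$ be the power of two in $[n_*,2n_*)$. Put $g_{1,v}=p_{1,v}$, and $g_{n,v}=p_{n,v}-p_{n/2,v}$ for $n=2,4,\dots,\bar n$. On $\mathcal Y$,
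$$|g_{n,v}(y)|\le(3/n)\mathbb 1\{y<v\}+2\epsilon.\tag{15}$$

For each such $n$, apply Lemma C.2 with $m=m_n$ and $\tau_n=\min(\beta,n^d/N)\ge2^{-d}n^d/N$. The list has at most $CNL^{d+1}$ entries. Play them, and estimate $\mathbf E_{\rho(x)}[g_{n,v}]$ by $\sum_ja_j(x)g_{n,v}(y_j)$. By (14) and Lemma C.2(iii), the bias is at most $C\epsilon(1+J)\le C/T$.

If $v\le u(x)$ and $a_j(x)\ne0$, then $v\le u(z_j)$, so $\mathbf P(y_j<v)\le\beta$. By (15), the estimator has variance at most $C\tau_n\beta/n^2$, and its summands are bounded by $C\tau_n/n$. Apply Bernstein's inequality with a union bound over the at most $T^C$ triples $(x,v,n)$. Since $\tau_n\le\beta$, with probability at least $1-T^{-4}$ all deviations are at most
$$\frac Cn\big(\sqrt{\tau_n\beta L}+\tau_nL\big)\le CL\beta\,\frac{n^{d/2-1}}{\sqrt{\beta N}}\le CL\beta\,\omega_S(\beta N).$$

Let $\widehat\Psi_x(v)$ be the sum of these $O(L)$ estimators. It estimates $\mathbf E_{\rho(x)}[p_{\bar n,v}]$, which is within $\beta\mathbb 1\{\bar n<S\}/\bar n+\epsilon$ of $\Psi_x(v)$. If $\bar n<S$, then $1/\bar n\le1/n_*=\omega_S(\beta N)$. Adding the errors proves the lemma. ∎

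### C.2. Proof of Proposition 5.1

Let $q_\alpha(x)=\sup\{v\le1:\rho(x)(y<v)\le\alpha\}$. This point maximizes $v-\Psi_x(v)/\alpha$.

**Certifying quantiles.** We apply Lemma C.3 successively at the levels $\beta=1,1/2,\dots,1/N$, with fresh samples, starting from $u_1\equiv1$. After level $\beta$, we put $h_\beta=16E_\beta$ and
$$u_{\beta/2}(x)=\sup\big\{v\le u_\beta(x)-h_\beta:\ \widehat\Psi_x(v+h_\beta)-\widehat\Psi_x(v)\le\beta h_\beta/4\big\}.$$
We claim that, as long as the earlier levels have succeeded,
$$\rho(x)(y<u_\beta(x))\le\beta,\qquad u_\beta(x)\ge q_{\beta/4}(x)-H_\beta,\qquad\text{where }H_\beta=\sum_{\beta'>\beta}h_{\beta'}.\tag{16}$$
This is clear for $\beta=1$. For the induction step, note that
$$h_\beta\,\rho(x)(y\le v)\le\Psi_x(v+h_\beta)-\Psi_x(v)\le h_\beta\,\rho(x)(y<v+h_\beta).$$
The middle term is estimated to within $\beta h_\beta/8$. So every $v$ in the set defining $u_{\beta/2}(x)$ has $\rho(x)(y\le v)\le3\beta/8$, and $v=\min(u_\beta(x),q_{\beta/8}(x))-h_\beta$ belongs to that set. This proves (16) at level $\beta/2$.

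Consequently, all levels succeed with probability at least $1-T^{-3}$. By (4), the sum $H_\beta$ is dominated by a geometric series, so $H_\beta\le CE_\beta$.

**Estimating all CVaRs.** For $\alpha\in[1/N,1]$, let $\beta$ be the smallest level with $\beta\ge\min(1,4\alpha)$. Then $\alpha\le\beta\le8\alpha$ and $u_\beta(x)\ge q_\alpha(x)-H_\beta$. Using the estimates from level $\beta$, define
$$\widehat{\mathrm{CVaR}}_\alpha(x)=\sup_{v\le u_\beta(x)}\{v-\widehat\Psi_x(v)/\alpha\},$$
clipped to $[-1,1]$. Since $\Psi_x$ is nondecreasing, restricting the supremum costs at most $H_\beta$. The error is therefore at most $8E_\beta+H_\beta\le CL^2\omega_S(\alpha N)$.

For $\alpha<1/N$, use the estimate 0, and note that $\varphi(\alpha)\le\varphi(1/N)\le r_S(N)$. At every level $\alpha\in(0,1]$, the error is then at most
$$\min\{2,\zeta/\varphi(\alpha)\},\qquad\zeta=CL^2r_S(N)\ge T^{-1/2}.$$

**Estimating $\mathcal V$.** Define $\widehat{\mathcal V}$ by substituting these estimates into (2). By (3), each $\pi\in\Pi$ satisfies $\pi\{\alpha:\varphi(\alpha)\le t\}\le t$. Hence
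$$|\widehat{\mathcal V}(x)-\mathcal V(\rho(x))|\le\int_0^1\min(2,\zeta/t)\,dt\le CL\zeta.\qquad∎$$

### C.3. Proof of Theorem 5.2

We first bound the discretization error. Take $n=T^2$ in Lemma C.1 and (14). For $v\in[-1,1]$, the map $x\mapsto\Psi_x(v)$ is within $2T^{-2}$ of a polynomial of degree at most $CT^3$ that is bounded by 3. By Markov's polynomial inequality, its partial derivatives are at most $CT^6$.

Moving $x$ to a nearest point of $\mathcal X_0$ thus changes $\Psi_x(v)$ by at most $CT^{-2}$. It changes $\mathrm{CVaR}_\alpha$ by at most $C/T$ for $\alpha\ge1/T$. By (3), it changes $\mathcal V$ by at most $C/T+2\varphi(1/T)\le Cr_S(T)$.

A phase with parameter $N$ lasts at least $N$ rounds, so only phases with $N\le T$ begin. With probability at least $1-T^{-2}$, all their confidence bounds hold. On this event, a best arm of $\mathcal X_0$ is never removed, and every arm played in a phase with $N\ge2$ is within $4\varepsilon_{N/2}$ of it.

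By (3), the quantity
$$Nr_S(N)=\max_{1\le u\le N}N\varphi(u/N)\,\omega_S(u)$$
is nondecreasing in $N$, and it is at least 1. Each phase with $N\ge2$ therefore contributes at most
$$CNL^{d+3}\varepsilon_{N/2}\le CL^{d+6}\,Tr_S(T),$$
and the first phase contributes at most $CL^{d+3}$. There are $O(L)$ phases, and the failure event adds at most $2/T$ to the expected regret. ∎

## D. Proof of Proposition 6.1

Apply Lemma 4.1 with $\eta=1/4$, and let $\mathcal Y=\{-1\}\cup\operatorname{supp}(P+Q)$. Since $\psi_0\le hW$, (10) gives
$$\frac1{4Mm}=\frac h4\le\int\psi_0\,d(P-Q)\le U\|\mu_l(P-Q)\|_l\le CUe^{-cm}.$$
A suitable $m=O(L)$ thus gives $U\ge T^2$ and $|\mathcal Y|=O(L)$.

Let $\rho(x)$ put mass $c_0\alpha f_+(x)$ at $-1$ and the rest at 0, with $f_+$ as in §B.2. This is an environment by (8), and its CVaR is $-c_0f_+(x)$. Every play with $x^{(1)}\ge0$ incurs regret at least $c_0/4$. Let $N_+$ be the number of such plays.

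The ridge weights satisfy $\|a(x)\|_2\le\sigma_t(x)\le1$, so the first term of (5) is at most $1+2\sqrt T/\alpha$ in absolute value. Therefore
$$\sigma_{t-1}(x_t)\ge\max_x\sigma_{t-1}(x)-6T^{-3/2}.$$
Taking $f=1$ in (6) gives $\sigma_{t-1}^2\ge1/(2\lambda+T)$. For large $T$, it follows that
$$\sigma_{t-1}(x_t)\ge\tfrac12\max_x\sigma_{t-1}(x)\ge\tfrac12\max_x\sigma_T(x).$$

For $\lambda\ge1$, we have $\sum_t\sigma_{t-1}^2(x_t)\le2\gamma_T/\log2$, and $\gamma_T=O(L^{d+1})$ for SE and RQ kernels (Takemori, 2022, §4 and §C.1). Adding a constant to the kernel increases $\gamma_T$ by $O(L)$. Hence $\max_x\sigma_T^2(x)\le CL^{d+1}/T$.

Now let $j=\lceil\sqrt L\rceil$ and $f(x)=w_j(x)\big((1+x^{(1)})/2\big)^j$. By Lemma A.1(ii), $\|f\|_k^2\le T^{o(1)}$. Also $0\le f\le1$, with $f\le2^{-j}$ where $x^{(1)}<0$ and $f\ge1/2$ where $x^{(1)}=1$. Substituting into (6) yields
$$\frac{1/4}{\lambda T^{o(1)}+4^{-j}T+N_+}\le\frac{CL^{d+1}}T.$$
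The first two terms of the denominator are $o(T/L^{d+1})$. Thus $N_+\ge cT/L^{d+1}$ for large $T$, which proves the proposition. ∎
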